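\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Lin}{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}
\title{Unknown input observer design for well-posed linear systems: existence and minimal lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a well-posed linear system on a Hilbert space has an unknown input observer. Disturbances and sensors may act on the boundary. The observer is a stable filter, it may work with a fixed lag, and its error decays exponentially in the $L^2$ sense. A necessary and sufficient condition is given for each lag. For $m<\infty$ unknown inputs, the infimum $\tau_*$ of the possible lags satisfies $h\le\tau_*\le(m+1)h$, where $h$ is the exponential growth rate of the constant in a Hautus inequality. The factor $m+1$ is optimal, and no such bound holds for infinitely many inputs. The best $H_\infty$ attenuation level is characterized as well. Finally, exact existence conditions are obtained for a class of linear coupled wave systems.
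\end{abstract}
\end{frontmatter}

\section{Introduction}
Strings, beams, pipelines and transmission lines are governed by partial differential equations (PDEs). They carry few sensors, and they are driven by loads and faults that nobody measures. An unknown input observer (UIO) is a filter that recovers the state whatever these signals are. The first question about such a filter is whether it exists.

For ordinary differential equations this was answered by Hautus \cite{hautus}. A UIO exists exactly when a minimum phase condition and a rank condition hold. Functional versions appear in \cite{darouach,diloreto}, and in discrete time the rank condition can be relaxed by delaying the estimate \cite{sundaram}. For PDEs, observers have been constructed under sufficient conditions for parabolic systems \cite{demetriou}, wave equations with matched boundary disturbances \cite{zhou}, and hyperbolic systems with dynamic boundary conditions \cite{cristofaro}. Ghaderi and Jacob \cite{gj} treat coupled semilinear wave equations under eight matrix equations, which they describe as restrictive. Related decoupling problems have been studied through invariant subspaces \cite{baniamerian,curtain}, and detectability without unknown inputs is analyzed in \cite{chen,weiss}. We know of no counterpart of Hautus' theorem that covers boundary disturbances and boundary sensors. One obstacle is that a disturbance needs time to reach a sensor, so the estimate must in general lag behind the state.

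Motivated by \cite{gj}, we prove such a counterpart. Let $\kappa(s)$ be the best constant in the Hautus inequality, which for bounded operators reads
\[
\|\xi\|\le\kappa(s)\,\|(s\xi-A\xi-F\delta,\ C\xi+H\delta)\|,\qquad \re s\ge0.
\]
Let $h$ be its exponential growth rate in $\re s$. Observers are stable filters whose error decays exponentially in the $L^2$ sense. The contributions are as follows.
\begin{itemize}
\item[(i)] For every well-posed system and every lag, a UIO exists if and only if $\kappa$ is bounded on vertical strips and a matching equation is solvable on some right half-plane (Theorem \ref{t:crit}).
\item[(ii)] For $m<\infty$ unknown inputs, the infimum of the possible lags satisfies $h\le\tau_*\le(m+1)h$ (Theorem \ref{t:lag}). This is the main result. The pointwise Hautus inequality alone thus decides whether some lag is possible, and whether every positive lag is.
\item[(iii)] The factor $m+1$ is optimal. With infinitely many inputs, $h=1$ and $\tau_*=\infty$ can occur together. A bounded $\kappa$ does not guarantee lag zero, even for one input (Theorems \ref{t:sharp} and \ref{t:zero}).
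\item[(iv)] If $C$ and $\kappa$ are bounded, every positive lag is possible for any number of inputs (Theorem \ref{t:bdd}). For finitely many bounded inputs and sensors, Hautus' conditions must be supplemented by a spectral condition and a regularity condition (Theorem \ref{t:fin}).
\end{itemize}

Several tools are borrowed. Passing from a causal inequality to a filter is the method of the Toeplitz corona theorem \cite{arveson,nagy}. Time cut-offs are combined with resolvent bounds in \cite{burq}, and we add a Carleman weight. The division step rests on Skoda's theorem \cite{skoda}, and the exponent $m+1$ is familiar from matrix corona bounds \cite{treil,treilwick}. The counterexamples adapt the algebra behind the Brian\c con--Skoda theorem \cite{briancon} and Rao's example \cite{rao}. The link between this function theory and the observer problem is Lemma \ref{l:inner}, by which the Hautus inequality bounds the inner factor of the transfer function from below.

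\section{Problem statement}
Let $X,U,Y$ be separable complex Hilbert spaces. We write $\C_\omega=\{\re s>\omega\}$, and $\|\cdot\|_T$ denotes the norm of $L^2(-\infty,T)$. A tilde denotes the Laplace transform, and $c$ denotes positive constants. An operator function $W\in H^\infty(\C_\omega)$ is identified with the causal time-invariant filter that it defines, so that $\|e^{-\omega t}Wp\|_T\le\|W\|\,\|e^{-\omega t}p\|_T$.

We consider the well-posed linear system \cite{staffans}
\begin{equation}\label{plant}
\dot x=Ax+Fd+g,\qquad y=\mathcal C(x,d),\qquad x(0)=x_0.
\end{equation}
The unknown input $d\in L^2_{\rm loc}(U)$ is arbitrary, and $g\in L^2_{\rm loc}(X)$ is a known forcing. The operator $A$ generates a $C_0$-semigroup on $X$, with resolvent $R(s)=(s-A)^{-1}$. The operators $F\in\Lin(U,X_{-1})$ and $C\in\Lin(X_1,Y)$ are admissible. The transfer function $G$ from $d$ to $y$ is bounded on a right half-plane and satisfies
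\begin{equation}\label{res}
G(s)-G(s_0)=(s_0-s)CR(s)R(s_0)F.
\end{equation}
Fix $\beta>0$ above the growth bound of the semigroup. Then $R$, $RF$, $CR$ and $G$ are holomorphic and bounded on a half-plane containing $\overline{\C_\beta}$, and for some $M$,
\begin{equation}\label{adm}
\|R(s)\|\le\frac M{\re s}\quad(\re s\ge\beta),\qquad
\int_\R\|CR(\beta+i\nu)\xi\|^2d\nu\le M\|\xi\|^2.
\end{equation}
On $\mathcal V=\{(\xi,\delta)\in X\times U:A\xi+F\delta\in X\}$, equipped with the graph norm, the output map is $\mathcal C(\xi,\delta)=C(\xi-R(\beta)F\delta)+G(\beta)\delta$. For bounded $C$ it has the form $C\xi+H\delta$.

Define the Rosenbrock operator on $\mathcal V$ by
\[
P(s)(\xi,\delta)=\big(s\xi-A\xi-F\delta,\ \mathcal C(\xi,\delta)\big).
\]
Let $\kappa(s)$ be the least constant with $\|\xi\|\le\kappa(s)\|P(s)(\xi,\delta)\|$ on $\mathcal V$, and $\kappa(s)=\infty$ if there is none. With $\inf\emptyset=\infty$, put
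\[
h=\inf\Big\{a\ge0:\ \sup_{\re s\ge0}e^{-a\re s}\kappa(s)<\infty\Big\}.
\]
For $\re s\ge\beta$, the equation $P(s)(\xi,\delta)=(g_0,y_0)$ is equivalent to
\begin{equation}\label{solve}
\xi=R(s)(g_0+F\delta),\qquad y_0=CR(s)g_0+G(s)\delta.
\end{equation}
In particular, when $\kappa(s)$ is finite,
\begin{equation}\label{dom}
\|R(s)F\delta\|\le\kappa(s)\|G(s)\delta\|.
\end{equation}

A \emph{trajectory} is a solution $(x,d,g,y)$ on $\R$ that vanishes near $-\infty$.

\begin{lemma}\label{l:traj}
Let $(x,d,g,y)$ be a trajectory.
\begin{itemize}
\item[(a)] If $\chi$ is a locally Lipschitz scalar function, then $(\chi x,\chi d,\chi g+\chi'x,\chi y)$ is a trajectory.
\item[(b)] If the trajectory has compact support, then $P(s)(\tilde x(s),\tilde d(s))=(\tilde g(s),\tilde y(s))$ for all $s\in\C$. Hence, if $\kappa\le k$ on the line $\re s=\sigma$,
\[
\|e^{-\sigma t}x\|_{L^2}\le k\|e^{-\sigma t}(g,y)\|_{L^2}.
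\]
\end{itemize}
\end{lemma}
\begin{proof}
Smooth trajectories are exactly the smooth functions $(x,d):\R\to\mathcal V$ vanishing near $-\infty$, with $g$ and $y$ defined by \eqref{plant}; see \cite[Sections 4.6--4.7]{staffans}. For these, and for smooth $\chi$, the claims follow from the product rule, the Laplace transform and Plancherel's theorem. The general case follows by mollification, because $(d,g)\mapsto(x,y)$ is continuous from $L^2$ to $C\times L^2$ on bounded intervals.
\end{proof}

We shall use three known results. The first is the commutant lifting theorem, applied to the cogenerators of the translation semigroups.

\begin{lemma}[{\cite[Chapters II, III]{nagy}}]\label{l:lift}
Let $E_1,E_2$ be separable Hilbert spaces, and let $(S_\theta p)(t)=p(t-\theta)$ for $t<0\le\theta$. Suppose that $\mathcal M\subset L^2(\R_-;E_1)$ is closed and invariant under all $S_\theta$, and that $\Gamma\in\Lin(\mathcal M,L^2(\R_-;E_2))$ commutes with all $S_\theta$. Then some $W\in H^\infty(\C_0;\Lin(E_1,E_2))$ with $\|W\|=\|\Gamma\|$ satisfies $\Gamma p=(Wp)|_{\R_-}$ for all $p\in\mathcal M$.
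\end{lemma}

\begin{lemma}[{\cite[Chapter V]{nagy}}]\label{l:io}
Let $G\in H^\infty(\C_\beta;\Lin(\C^m,Y))$ be injective at every point. Then $G=\Theta G_o$, where $\Theta\in H^\infty(\C_\beta;\Lin(\C^m,Y))$ has isometric boundary values almost everywhere, and $G_o\in H^\infty(\C_\beta;\C^{m\times m})$ has an outer determinant.
\end{lemma}

\begin{lemma}[\cite{skoda}; see also {\cite[Chapter VIII, \S9]{demailly}}]\label{l:skoda}
Let $\Omega\subset\C$ be a domain, and let $N:\Omega\to\C^{m\times q}$ be holomorphic and surjective at every point. Put $\Delta=\det NN^*$, and let $\varepsilon>0$. For every holomorphic $f:\Omega\to\C^m$ for which the right side below is finite, there is a holomorphic $u$ with $Nu=f$ and
\[
\int_\Omega|u|^2\Delta^{-1-\varepsilon}\le\Big(1+\frac1\varepsilon\Big)\int_\Omega\langle(NN^*)^{-1}f,f\rangle\,\Delta^{-1-\varepsilon}.
\]
\end{lemma}

\section{Observer design}
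We look for an estimate of the form
\begin{equation}\label{obs}
\widehat x(t)=[W(g,y)](t+\tau),\qquad W\in H^\infty(\C_{-\alpha};\Lin(X\times Y,X)),
\end{equation}
with $\tau\ge0$ and some $\alpha>0$. Every such $W$ is realized by an exponentially stable well-posed system \cite{salamon}. We call $W$ a \emph{UIO with lag $\tau$} if
\begin{equation}\label{conv}
\|e^{\alpha t}(\widehat x-x)\|_{L^2(0,\infty)}\le c\|x_0\|\qquad\text{for all }x_0,\ d,\ g.
\end{equation}
Let $\tau_*\in[0,\infty]$ be the infimum of the lags of all UIOs.

By time invariance, \eqref{conv} implies
\begin{equation}\label{exact}
W(g,y)=x(\cdot-\tau)\qquad\text{for every trajectory.}
\end{equation}
Conversely, assume \eqref{exact}. By linearity the error does not depend on $d$ and $g$, so let both vanish. With $\chi(t)=\min\{\max\{t,0\},1\}$, the variation of constants formula shows that $(\chi x,0,\chi'x,\chi y)$ is a trajectory. Therefore
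\[
\widehat x-x=\big[W(-\chi'x,(1-\chi)y)\big](\cdot+\tau)-(1-\chi)x.
\]
The signals $\chi'x$, $(1-\chi)y$ and $(1-\chi)x$ are supported in $[0,1]$ and have $L^2$ norms at most $c\|x_0\|$. This gives \eqref{conv}.

Next, apply \eqref{exact} to $(x,d)=\varphi(t)(\xi,\delta)$, where $\varphi\in C_c^\infty(\R)$ and $(\xi,\delta)\in\mathcal V$. This yields $W(s)P(s)(\xi,\delta)=e^{-\tau s}\xi$, and so
\begin{equation}\label{nec}
\kappa(s)\le\|W(s)\|\,e^{\tau\re s},\qquad\re s\ge0.
\end{equation}

\begin{theorem}\label{t:design}
A UIO with lag $\tau$ exists if and only if, for some $\mu>0$,
\begin{equation}\label{I}
\|x\|_T\le\mu\|(g,y)\|_{T+\tau}\qquad\text{for all trajectories and all }T.
\end{equation}
If \eqref{I} holds and $\mu'>\mu$, the UIO can be chosen with $\|W\|_{H^\infty(\C_{-\alpha})}\le\mu'$.
\end{theorem}
\begin{proof}
Necessity follows from \eqref{exact}. For sufficiency, take $0<\alpha<1/\mu$ and $\chi(t)=e^{\alpha\min\{t,T\}}$. Since $\chi'=0$ after time $T$, Lemma \ref{l:traj}(a) and \eqref{I} give
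\[
\|\chi x\|_T\le\mu\|\chi(g,y)\|_{T+\tau}+\alpha\mu\|\chi x\|_T.
\]
Put $p=e^{\alpha t}(g,y)$ and $q=e^{\alpha t}x(\cdot-\tau)$. Taking $T=-\tau$, we obtain
\[
\|q\|_0\le\mu_\alpha\|p\|_0,\qquad\mu_\alpha=\frac{\mu e^{\alpha\tau}}{1-\alpha\mu}.
\]
The pairs $(p,q)$ form a translation invariant linear space. Hence the closure of the map $p|_{\R_-}\mapsto q|_{\R_-}$ satisfies the assumptions of Lemma \ref{l:lift}. We get $W_0\in H^\infty(\C_0)$ with $\|W_0\|\le\mu_\alpha$ and $q=W_0p$ on $\R_-$. By translation invariance, the same identity holds on $\R$. Thus $W(s)=W_0(s+\alpha)$ satisfies \eqref{exact}. Finally, $\mu_\alpha\to\mu$ as $\alpha\to0$.
\end{proof}

\section{Stability analysis}
We now derive \eqref{I} from conditions in the frequency domain. Put $\psi(\theta)=\cos(\pi\theta/2)$ for $|\theta|\le1$, and $\psi=0$ elsewhere. Almost everywhere,
\[
\sum_{j\in\mathbb Z}\psi(\theta-j)^2=1,\qquad\sum_{j\in\mathbb Z}\psi'(\theta-j)^2=\frac{\pi^2}4.
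\]

\subsection{An exact criterion}
Consider the following minimum phase and matching conditions.
\begin{itemize}
\item[(H1)] $\kappa$ is bounded on each strip $0\le\re s\le\omega$.
\item[(H2)] For some $\omega\ge\beta$ there is $L\in H^\infty(\C_\omega;\Lin(Y,X))$ with $L(s)G(s)=e^{-\tau s}R(s)F$.
\end{itemize}
The next lemma shows that (H1) turns an exponentially growing bound into a uniform one, without increasing the lag.

\begin{lemma}\label{l:carl}
Assume (H1). Suppose that, for some $\omega>0$ and $k$, all trajectories satisfy
\begin{equation}\label{Iw}
\|e^{-\omega t}x\|_0\le k\|e^{-\omega t}(g,y)\|_\tau.
\end{equation}
Then a UIO with lag $\tau$ exists.
\end{lemma}
\begin{proof}
Enlarge $k$ so that $\kappa\le k$ on $0\le\re s\le\omega$, and let $\ell=6k$. Put
\[
\chi_0(t)=\psi(\min\{t,0\}/\ell),\qquad\chi_j(t)=\psi(t/\ell+j)\quad(j\ge1).
\]
Then $\sum\chi_j^2=1$, and $\sum\chi_j'^2$ equals $\pi^2/(4\ell^2)$ for $t<0$ and vanishes for $t>0$. Define $\phi\in C^1(\R)$ by
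\[
\phi(t)=\omega t\quad(t\ge-\ell),\qquad\phi'(t)=\max\{0,\ \omega+(t+\ell)/\ell^2\}\quad(t\le-\ell).
\]
For $j\ge1$, the support of $\chi_j$ is a compact subset of $(-\infty,0]$. On it, $\phi$ exceeds its tangent at $-j\ell$ by an amount in $[0,1/2]$. That tangent has slope in $[0,\omega]$, so Lemma \ref{l:traj} gives
\[
\|e^{-\phi}\chi_jx\|_0^2\le ek^2\|e^{-\phi}(\chi_jg+\chi_j'x,\chi_jy)\|_\tau^2.
\]
For $j=0$ the same inequality follows from \eqref{Iw}. Summing over $j$, we get
\[
\|e^{-\phi}x\|_0^2\le2ek^2\|e^{-\phi}(g,y)\|_\tau^2+\frac{e\pi^2}{72}\|e^{-\phi}x\|_0^2.
\]
The last term is finite and $e\pi^2/72<1$, so it can be absorbed. Since $\phi$ is bounded on $(-\infty,\tau]$, we obtain \eqref{I} for $T=0$, and by translation for all $T$. Theorem \ref{t:design} applies.
\end{proof}

\begin{theorem}\label{t:crit}
Let $\tau\ge0$. The well-posed system \eqref{plant} has a UIO with lag $\tau$ if and only if (H1) and (H2) hold.
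\end{theorem}
\begin{proof}
If $W$ is a UIO, then \eqref{nec} gives (H1). Since $P(s)(R(s)F\delta,\delta)=(0,G(s)\delta)$, the restriction of $W$ to $Y$ satisfies (H2).

Conversely, let $d$ and $g$ have compact support. By \eqref{solve} and (H2),
\[
e^{-\tau s}\tilde x=(e^{-\tau s}R-LCR)\tilde g+L\tilde y\qquad\text{on }\C_\omega.
\]
Both multipliers belong to $H^\infty(\C_\omega)$, which gives \eqref{Iw}. By causality, \eqref{Iw} extends to all trajectories, and Lemma \ref{l:carl} applies.
\end{proof}

\subsection{The minimal lag}
Condition (H2) is a division problem. The difficulty in solving it is that $G$ may be arbitrarily small at high frequencies even when $\kappa$ is bounded. The following lemma confines this degeneracy to the outer factor.

\begin{lemma}\label{l:inner}
Let $U=\C^m$, let $F$ be injective, and assume (H1). Then $G$ has a factorization $G=\Theta G_o$ as in Lemma \ref{l:io}. The function $\Phi=RFG_o^{-1}$ belongs to $H^\infty(\C_\beta)$, and
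\begin{equation}\label{inner}
\|\Theta(s)v\|^2\ge\frac{|v|^2}{1+M\kappa(s)^2\re s},\qquad s\in\C_\beta,\ v\in\C^m.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{dom}, $G(s)$ is injective, so the factorization exists. Fix $s_0\in\C_\beta$, and consider the Poisson measure
\[
d\pi_{s_0}=\frac{\re s_0-\beta}{\pi}\,\frac{d\nu}{|s-s_0|^2}\qquad\text{on the line }s=\beta+i\nu.
\]
It is a probability measure that reproduces $H^\infty$ functions. Moreover, $|G_o\delta|=\|G\delta\|$ almost everywhere on the line. Using \eqref{res}, \eqref{adm} and \eqref{dom}, we find
\begin{align*}
|G_o(s_0)\delta|^2&\le\int\|G(s)\delta\|^2d\pi_{s_0}\\
&=\|G(s_0)\delta\|^2+\int\|(G(s)-G(s_0))\delta\|^2d\pi_{s_0}\\
&=\|G(s_0)\delta\|^2+\frac{\re s_0-\beta}\pi\int_\R\|CR(\beta+i\nu)R(s_0)F\delta\|^2d\nu\\
&\le\big(1+M\kappa(s_0)^2\re s_0\big)\|G(s_0)\delta\|^2.
\end{align*}
The choice $\delta=G_o(s_0)^{-1}v$ gives \eqref{inner}.

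By \eqref{dom}, $\|\Phi(s)v\|\le\kappa(s)\|\Theta(s)v\|\le\kappa(s)|v|$. Hence $\|\Phi\|\le k$ on $\beta<\re s<\beta+1$, for some $k$. For unit vectors $v$ and $\xi$, the function $\langle\Phi v,\xi\rangle$ is an $H^\infty$ function divided by the outer function $\det G_o$, and its boundary values have modulus at most $k$. Smirnov's maximum principle \cite[Chapter II]{garnett} bounds it by $k$ throughout $\C_\beta$.
\end{proof}

\begin{lemma}\label{l:div}
Let $a>0$, and let $\Theta:\C_0\to\Lin(\C^m,Y)$ be holomorphic with
\[
c_0e^{-a\re s}|v|\le\|\Theta(s)v\|\le|v|,\qquad c_0>0.
\]
For each $\tau>(m+1)a$ there is $\Lambda\in H^\infty(\C_1;\Lin(Y,\C^m))$ with $\Lambda\Theta=e^{-\tau s}I$.
\end{lemma}
\begin{proof}
Choose $\varepsilon>0$ such that $b=a+ma(1+\varepsilon)<\tau$. Let $f$ be a scalar holomorphic function with $e^{b\re s}f\in L^2(\C_0)$, with respect to area measure. We claim that there is a holomorphic $\Lambda_f$ with
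\begin{equation}\label{berg}
\Lambda_f\Theta=fI,\qquad\int_{\C_0}\|\Lambda_f\|_{\rm HS}^2\le c\int_{\C_0}|f|^2e^{2b\re s},
\end{equation}
where $c$ depends only on $c_0$, $m$ and $\varepsilon$.

If $\dim Y<\infty$, apply Lemma \ref{l:skoda} to $N=\Theta^\top$ and to each column of $fI$. The claim follows because $\Delta\le1$ and $\|(NN^*)^{-1}\|\Delta^{-1-\varepsilon}\le ce^{2b\re s}$. If $\dim Y=\infty$, fix a relatively compact subdomain of $\C_0$. There, a sufficiently large finite truncation of $\Theta$ satisfies the assumption with $c_0/2$, so \eqref{berg} can be solved on that subdomain. A weak limit along an exhaustion of $\C_0$ proves the claim.

We take for $\Lambda_f$ the solution of least norm, which is linear and bounded in $f$. For $\nu\in\R$, let $\Lambda^\nu$ be the solution belonging to
\[
f_\nu(s)=e^{-b(s-i\nu)}(s-i\nu+1)^{-2}.
\]
It is continuous in $\nu$. By \eqref{berg} and the mean value inequality, $\|\Lambda^\nu(s)\|\le c$ for all $\nu\in\R$ and $s\in\C_1$. Hence
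\[
\Lambda(s)=\int_\R e^{-i\tau\nu}(s-i\nu+1)^{-2}\Lambda^\nu(s)\,d\nu
\]
belongs to $H^\infty(\C_1)$. With $\eta=\tau-b>0$, Laplace inversion gives
\[
\Lambda(s)\Theta(s)=e^{-\tau s}\int_\R\frac{e^{\eta(s-i\nu)}}{(s-i\nu+1)^4}\,d\nu\ I=\frac\pi3\eta^3e^{-\eta}\,e^{-\tau s}I.
\]
Dividing by the constant completes the proof.
\end{proof}

\begin{theorem}\label{t:lag}
Let \eqref{plant} be well-posed, and let $m=\rank F<\infty$. Then
\[
h\le\tau_*\le(m+1)h.
\]
In particular, a UIO with some lag exists if and only if $h<\infty$, and UIOs exist for all positive lags if and only if $h=0$. If $\dim Y=m$ and $h<\infty$, then $\tau_*=h$ and this lag is attained.
\end{theorem}
\begin{proof}
The inequality $h\le\tau_*$ follows from \eqref{nec}. Assume $h<\infty$. Then (H1) holds, and it remains to verify (H2). For $m=0$, take $L=0$.

For $m\ge1$ we first reduce to injective $F$. By \eqref{res}, $G$ is constant on $\ker F$. Let $\Pi$ be the orthogonal projection onto $(G(\beta)\ker F)^\perp$. Restrict the input to $(\ker F)^\perp\cong\C^m$, and replace $y$ by $\Pi y$. This leaves $\kappa$ unchanged, as one sees by minimizing over the component of $\delta$ in $\ker F$. If $L$ satisfies (H2) for the reduced system, then $L\Pi$ does so for the original one.

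Now let $\tau>(m+1)h$, and choose $a>h$ with $(m+1)a<\tau$. By \eqref{inner}, $\|\Theta(s)v\|\ge ce^{-a\re s}|v|$. Lemma \ref{l:div}, translated by $\beta$, gives $\Lambda\in H^\infty(\C_{\beta+1})$ with $\Lambda\Theta=e^{-\tau s}I$. The function $L=\Phi\Lambda$ is bounded by Lemma \ref{l:inner}, and
\[
LG=\Phi\Lambda\Theta G_o=e^{-\tau s}RF.
\]

If $\dim Y=m$, then $\Theta$ is square. For $a>h$, the function $e^{-a(s-\beta)}\Theta^{-1}$ is bounded and has unitary boundary values, so its norm is one. Letting $a\downarrow h$, we see that $L=e^{-hs}\Phi\Theta^{-1}$ satisfies (H2) with $\tau=h$.
\end{proof}

\subsection{Bounded sensors}
\begin{theorem}\label{t:bdd}
Let $C\in\Lin(X,Y)$ and $\sup_{\re s\ge0}\kappa(s)<\infty$. Then a UIO exists for every lag $\tau>0$, whatever the rank of $F$.
\end{theorem}
\begin{proof}
By \eqref{adm}--\eqref{dom}, there is $k$ such that $P(s)(\xi,\delta)=(g_0,y_0)$ implies
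\begin{equation}\label{scaled}
\|\xi\|^2\le k^2\big((\re s)^{-2}\|g_0\|^2+\|y_0\|^2\big),\qquad\re s\ge\beta.
\end{equation}
Take $\ell\ge1$ with $\omega=\ell^2/\tau\ge\max\{\beta,1\}$. Define the convex bijection $\phi:(-\infty,\tau)\to\R$ by
\[
\phi(0)=0,\qquad\phi'(t)=\frac{\ell^2}{\tau-\max\{t,0\}}.
\]
For $j\in\mathbb Z$ put $\chi_j=\psi(\phi/\ell-j)$, $t_j=\phi^{-1}(j\ell)$ and $\sigma_j=\phi'(t_j)\ge\omega$. Since $\phi''\le\phi'^2/\ell^2$, we have $|\log(\phi'/\sigma_j)|\le1/\ell$ on the support of $\chi_j$. On that support, $\phi$ therefore exceeds its tangent at $t_j$ by at most $\ell(e^{1/\ell}-1)<2$. Also $\sum\sigma_j^{-2}\chi_j'^2\le e^2\pi^2/(4\ell^2)$.

Apply \eqref{scaled} and Plancherel's theorem on the line $\re s=\sigma_j$ to the trajectory cut off by $\chi_j$. Summing over $j$ gives
\[
\|e^{-\phi}x\|_\tau^2\le2e^4k^2\|e^{-\phi}(g,y)\|_\tau^2+\frac{e^6\pi^2k^2}{2\ell^2}\|e^{-\phi}x\|_\tau^2.
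\]
For large $\ell$ the last term can be absorbed. Since $\phi\ge\omega t$, with equality for $t\le0$, we obtain \eqref{Iw}. Lemma \ref{l:carl} applies.
\end{proof}

\begin{theorem}\label{t:fin}
Let $U$ and $Y$ be finite-dimensional, let $F$ and $C$ be bounded, and write $y=Cx+Hd$. If a UIO with some lag exists, then one with lag zero exists. This happens if and only if all of the following hold.
\begin{itemize}
\item[(a)] The spectrum of $A$ in $\re s\ge0$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity, and $R(s)$ is uniformly bounded there for large $|s|$.
\item[(b)] If $\re s\ge0$ and $P(s)(\xi,\delta)=0$, then $\xi=0$.
\item[(c)] If $H\delta=0$ and $CF\delta\in\operatorname{Ran}H$, then $F\delta=0$.
\item[(d)] For each $\delta\in\ker H$, the function $sR(s)F\delta$ is bounded on $\C_\beta$.
\end{itemize}
\end{theorem}
Conditions (b) and (c) are those of Hautus. Conditions (a) and (d) are automatic in finite dimensions.
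\begin{proof}
We may assume $\ker F\cap\ker H=\{0\}$. With $s'=\beta+i\im s$, we have
\begin{equation}\label{line}
sR(s)-I=\big(I+(s'-s)R(s)\big)\big(s'R(s')-I\big).
\end{equation}
Hence it suffices to check (d) on the line $\re s=\beta$.

Suppose for the moment that (a) and (d) hold. Let $\Pi_0$ be the orthogonal projection onto $\ker H$, and put $Q(s)=s\Pi_0+I-\Pi_0$. By \eqref{line}, $RFQ$ is bounded for $\re s\ge0$ and large $|s|$. Testing $sR=I+AR$ against $D(A^*)$ shows that, as $|s|\to\infty$ in this half-plane,
\begin{equation}\label{limit}
RFQ\to F\Pi_0\ \text{ weakly},\qquad GQ\to G_\infty:=CF\Pi_0+H,
\end{equation}
where $G=CRF+H$. Condition (c) is equivalent to $\ker G_\infty\subset\ker F\Pi_0$, and hence to the injectivity of $G_\infty$.

\emph{Necessity.} A UIO with any lag gives (H1). If $|s_n|\to\infty$ and unit vectors $\xi_n$ satisfy $(s_n-A)\xi_n=o(|s_n|)$, then $\xi_n\to0$ weakly, so $C\xi_n\to0$. By (H1), $s-A$ is therefore uniformly bounded below for $0\le\re s\le\beta$ and large $|s|$. By continuation from the line $\re s=\beta$, it is invertible there. Moreover, (H1) and the finite rank of $C$ make $s-A$ semi-Fredholm on the whole closed half-plane. This gives (a), by \cite[Section IV.5]{kato}.

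If (d) failed along a sequence $s_n$ on the line $\re s=\beta$, the normalized vectors $R(s_n)F\delta$ would form a sequence $\xi_n$ as above. This contradicts \eqref{dom}. Finally, \eqref{dom} and \eqref{limit} on that line give $\|F\Pi_0\delta\|\le c\|G_\infty\delta\|$, which yields (c).

\emph{Sufficiency.} Choose $E$ with $EG_\infty=I$. For $\re s\ge0$ and large $|s|$, the function $L=RFQ(EGQ)^{-1}E$ is holomorphic and bounded, and $LG=RF$. This gives (H2) with $\tau=0$. By \eqref{solve}, it also bounds $\kappa$ for large $|s|$.

If $\kappa$ were unbounded on the remaining compact set, there would be $s_n\to s$ and unit vectors $(\xi_n,\delta_n)$ in $X\times U$ with $P(s_n)(\xi_n,\delta_n)\to0$. Since $s-A$ is Fredholm, a subsequence converges to a nonzero element of $\ker P(s)$. This contradicts (b) and $\ker F\cap\ker H=\{0\}$. Thus (H1) holds, and Theorem \ref{t:crit} applies.
\end{proof}

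\section{$H_\infty$ design}
We now let the data be corrupted by a noise $v\in L^2(\R_+;X\times Y)$, and we admit arbitrary estimators. A map $\mathcal E:L^2_{\rm loc}(\R_+;X\times Y)\to L^2_{\rm loc}(\R_+;X)$, possibly nonlinear and time-varying, has \emph{lag $\tau$ and level $\mu$} if the following hold.
\begin{itemize}
\item[(C1)] For each $T$, its output on $[0,T]$ depends only on its input on $[0,T+\tau]$.
\item[(C2)] For $x_0=0$ and all $d,g,v$, we have $\|\mathcal E((g,y)+v)-x\|_{L^2}\le\mu\|v\|_{L^2}$.
\end{itemize}
Let $\mu(\tau)$ be the infimum of the levels achievable with lag $\tau$, and let $\kappa_0=\sup_{\nu\in\R}\kappa(i\nu)$.

\begin{theorem}\label{t:hinf}
The number $\mu(\tau)$ is the least constant in \eqref{I}. If it is finite, UIOs of the form \eqref{obs} achieve every larger level. If $\mu(\tau_0)<\infty$, then
\[
\kappa_0\le\mu(\tau)\le\kappa_0\Big(1+\frac{\mu(\tau_0)}{\tau-\tau_0}\Big),\qquad\tau>\tau_0.
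\]
\end{theorem}
\begin{proof}
Condition (C2) gives $\mathcal E(0)=0$. Choose $v=-(g,y)$ on $[0,T+\tau]$ and $v=0$ afterwards. By (C1), the estimate vanishes on $[0,T]$, so (C2) yields \eqref{I}. Conversely, the UIO of Theorem \ref{t:design} has level $\mu'$. This proves the first two claims, and \eqref{nec} gives $\kappa_0\le\mu(\tau)$.

Put $\ell=\tau-\tau_0$. Let $\chi$ equal $1$ on $\R_-$, vanish on $[\ell,\infty)$, and be affine in between. By Lemma \ref{l:traj},
\[
\|x\|_0\le\kappa_0\big(\|(g,y)\|_\ell+\ell^{-1}\|x\|_\ell\big)\le\kappa_0\big(1+\mu(\tau_0)/\ell\big)\|(g,y)\|_\tau.\qedhere
\]
\end{proof}

Thus the necessary conditions of Section 4 bind every estimator with a finite noise gain. For fixed-lag smoothing in finite dimensions, see \cite{mirkin}.

The usual small gain argument adds a nonlinearity. Let $g=u+f(x)$, where $u$ is known and $f:X\to X$ has Lipschitz constant $\gamma$ with $\gamma\mu(0)<1$. Choose a UIO with lag zero and $\gamma\|W\|<1$. By contraction in the norms $\|e^{\alpha t}\cdot\|_T$, the equation $\widehat x=W(u+f(\widehat x),y)$ has a unique solution. Its error is the linear error plus $W(f(\widehat x)-f(x),0)$, so \eqref{conv} holds with $c/(1-\gamma\|W\|)$ in place of $c$.

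\section{Examples}
All systems in this section are exponentially stable. Hence \eqref{solve} holds for $\re s\ge0$, and
\begin{equation}\label{stable}
k(s)\le\kappa(s)\le c\,(1+k(s)),
\end{equation}
where $k(s)$ is the least constant in $\|R(s)F\delta\|\le k(s)\|G(s)\delta\|$.

\subsection{Sharpness of the lag bound}
\begin{theorem}\label{t:sharp}
For all integers $m,n\ge1$ there is an exponentially stable finite network of transport equations and first order ODEs, with $m$ unknown inputs and $m+1$ outputs, such that
\[
h=n,\qquad\tau_*=(m+1)n-1.
\]
There is also an exponentially stable well-posed system with $\rank F=\infty$, $h=1$ and $\tau_*=\infty$.
\end{theorem}
\begin{proof}
Let $z=e^{-s}$ and $p=\epsilon/(s+1)$, with $0<\epsilon\le1$. These are the transfer functions of a unit transport line and of a scalar ODE. Put $a=(z-p)^n$ and $b=p^n$, and define
\[
(G\delta)_i=a\delta_i-b\delta_{i-1},\qquad1\le i\le m+1,\qquad\delta_0=\delta_{m+1}=0.
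\]
We realize $G$ by feeding each $d_i$ into a cascade of $n$ blocks $z-p$ and a cascade of $n$ blocks $p$. The stability and well-posedness constants depend only on $n$. Each $d_i$ enters one transport line directly, so $\|R(s)F\delta\|\ge c|\delta|(1+\re s)^{-1/2}$.

\emph{The value of $h$.} Inverting the first or the last $m$ rows of $G$ gives
\begin{equation}\label{smin}
|G\delta|\ge\frac{\max\{|a|,|b|\}}m|\delta|\ge\frac{|z|^n}{2^nm}|\delta|.
\end{equation}
On the other hand, $\|G(\sigma+i\nu)\|\to e^{-n\sigma}$ as $\nu\to\infty$. By \eqref{stable}, $h=n$.

\emph{The lag $N=(m+1)n-1$ is possible.} The maximal minors of $G$ are $\pm a^jb^{m-j}$, $0\le j\le m$. Each term in the binomial expansion of $z^N=((z-p)+p)^N$ is divisible by one of them. By Cramer's rule, $\Lambda G=z^NI$ for a matrix polynomial $\Lambda$ in $z$ and $p$. Thus $L=RF\Lambda$ satisfies (H2).

\emph{No smaller lag is possible.} Write $G=p^n\Gamma(z/p)$, where $\Gamma(\zeta)$ has $(\zeta-1)^n$ and $1$ in place of $a$ and $b$. We claim that there is a polynomial $v(\zeta)=\sum_{j<N}v_j\zeta^j$ with coefficients in $\C^m$ such that
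\begin{equation}\label{pade}
v_0\ne0,\qquad(\Gamma v)_j=0\quad(n\le j<N).
\end{equation}
Here $(\Gamma v)_j$ is the coefficient of $\zeta^j$.

Otherwise, the first component of $v_0$ would be a linear function of the coefficients $(\Gamma v)_j$, $n\le j<N$. It would then equal the coefficient of $\zeta^{N-1}$ in $\lambda\Gamma v$, for a fixed row polynomial $\lambda=(\lambda_1,\dots,\lambda_{m+1})$ of degree at most $N-1-n$. Since $v$ is arbitrary, $\lambda\Gamma=(\zeta^{N-1},0,\dots,0)$. This implies
\[
(\zeta-1)^n\lambda_1-\lambda_2=\zeta^{N-1},\qquad\lambda_{m+1}=(\zeta-1)^{(m-1)n}\lambda_2.
\]
The second identity gives $\deg\lambda_2\le N-1-mn=n-2$. Differentiate the first identity $n-1$ times at $\zeta=1$. The left side vanishes and the right side does not, which proves the claim.

Let $D=\epsilon^{-1}(1+\partial_t)$, which inverts the filter $p$. Take $0<\eta\le1/2$ and $\varphi\in C_c^\infty(0,\eta)$, and apply the inputs $g=0$ and
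\[
d(t)=\sum_{j<N}v_j\,(D^{j+1}\varphi)(t-j).
\]
Then $\tilde y=\sum_j(\Gamma v)_jz^jp^{n-1-j}\tilde\varphi$. By \eqref{pade}, only the terms with $j\le n-1$ contribute before time $N$. Hence $\|y\|_N\le c\|\varphi\|_{L^2}$. For $\eta<t<2\eta$, the whole pulse $v_0D\varphi$ lies in the first transport lines, so
\[
\|x\|_{2\eta}\ge\sqrt\eta\,|v_0|\,\|D\varphi\|_{L^2}.
\]
Since $D$ is unbounded, \eqref{I} fails whenever $\tau\le N-2\eta$. Letting $\eta\to0$ gives $\tau_*=N$.

\emph{Infinitely many inputs.} Take the orthogonal sum of these systems over $m\ge1$, with $n=1$ and $\epsilon=e^{-m}/4$. In the $m$th summand, $|G\delta|\ge(|a|-|b|)|\delta|\ge|z||\delta|/2$ if $0\le\re s\le m$. If $\re s>m$, then \eqref{smin} gives $|G\delta|\ge|z||\delta|/(2\re s)$. Hence $\kappa(s)\le c(1+\re s)e^{\re s}$ for the sum, and $h=1$. The $m$th summand forces $\tau_*\ge m$.
\end{proof}

\begin{theorem}\label{t:zero}
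There is an exponentially stable well-posed system with one unknown input and two outputs for which $\kappa$ is bounded on $\re s\ge0$, but no UIO with lag zero exists.
\end{theorem}
\begin{proof}
For $j\ge2$ put $a_j=16^j$ and $\epsilon_j=a_j^{-1/4}$. Let $B_1$ and $B_2$ be the Blaschke products on $\C_0$ with zeros $a_j$ and $a_j(1+\epsilon_j)$, respectively. Both sequences are interpolating. Hence $|B_i|$ is at least a constant times the pseudohyperbolic distance to its zeros \cite[Chapters VII, X]{garnett}. Both distances can be small only near some $a_j$, and there their sum is at least $\epsilon_j/3$. Therefore
\[
|B_1(s)|^2+|B_2(s)|^2\ge c(\re s)^{-1/2},\qquad\re s\ge1.
\]
Let $G(s)=(B_1(s+1)^2,B_2(s+1)^2)^\top$. We use the shift realization whose state is the damped past of the input \cite[Section 2.6]{staffans}. It has $X=L^2(0,\infty)$, growth bound $-1$, and $(R(s)F)(r)=e^{-(s+1)r}$. Since $\|R(s)F\|=(2\re s+2)^{-1/2}$, \eqref{stable} shows that $\kappa$ is bounded.

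Suppose that (H2) holds with $\tau=0$. For large $j$, put $s+1=a_j(1+\zeta)$ with $|\zeta|<1/2$. Pair the identity $RF=LG$ with the unit vector $\sqrt{2a_j}\,e^{-a_jr}$. The left side becomes $\sqrt2\,\epsilon_j^2/(2+\zeta)$. Splitting off the $j$th Blaschke factors, we obtain
\[
\epsilon_j^2=l_1(\zeta)\zeta^2+l_2(\zeta)(\zeta-\epsilon_j)^2,
\]
where $l_1,l_2$ are holomorphic and bounded uniformly in $j$. It follows that $l_2(0)=1$ and $l_2'(0)=2/\epsilon_j$. This contradicts Cauchy's estimate as $j\to\infty$.
\end{proof}

\subsection{Coupled wave systems}
Consider the linear part of the plant in \cite{gj}, on $0<r<1$:
\begin{gather*}
w_{tt}=\mathsf Aw_{rr}-\mathsf Bw_t-\mathsf Dw+\mathsf Fd,\qquad w_r(0,t)=\mathsf C_1w_t(0,t),\quad w_r(1,t)=0,\\
y_1=\mathsf C\int_0^1w\,dr+\mathsf Hd,\qquad y_2=w_r(0,t).
\end{gather*}
The observer in \cite{gj} uses $y_1$ as its output and receives $y_2$ through its boundary condition. We assume that $\mathsf A$, $\mathsf B$, $\mathsf D$ and $\mathsf A\mathsf C_1+\mathsf C_1^\top\mathsf A$ are symmetric and positive definite. By the standard energy estimates, the system is then well-posed and exponentially stable, with state $(w,w_t)\in H^1\times L^2$.

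\begin{theorem}
Under these assumptions, a UIO based on $(y_1,y_2)$ exists if and only if
\begin{equation}\label{static}
\ker(\mathsf H+\mathsf C\mathsf D^{-1}\mathsf F)\subset\ker\mathsf F.
\end{equation}
A UIO based on $y_1$ alone exists if and only if $\ker\mathsf H\subset\ker\mathsf F$ and condition (b) of Theorem \ref{t:fin} holds. In both cases the lag can be taken to be zero.
\end{theorem}
\begin{proof}
For $y_1$ alone we have $CF=0$. Condition (c) of Theorem \ref{t:fin} thus becomes $\ker\mathsf H\subset\ker\mathsf F$, which implies (d).

Now use both outputs. For $\re s\ge0$, write $R(s)F\delta=(w,sw)$ and $G(s)\delta=(y_1,y_2)$. Let $v$ solve
\[
\mathsf Av''=(s^2+s\mathsf B+\mathsf D)v,\qquad v'(0)=y_2,\quad v'(1)=0.
\]
The damped wave system with Neumann input and collocated velocity output is exponentially stable. It is also well-posed, being a bounded perturbation of decoupled strings. Hence $(v,sv)\in H^1\times L^2$ and $sv(0)$ are holomorphic in $s$ and bounded by $c|y_2|$. By uniqueness, $w-v$ is the constant $(s^2+s\mathsf B+\mathsf D)^{-1}\mathsf F\delta$, and the boundary condition gives
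\[
s(w-v)=\mathsf C_1^{-1}y_2-sv(0).
\]
Thus $RF=LG$, with $L$ holomorphic and bounded outside any neighbourhood of $s=0$. This proves (H2) with $\tau=0$, and it bounds $\kappa$ away from the origin.

At $s=0$ we have $w=\mathsf D^{-1}\mathsf F\delta$ and $G(0)\delta=((\mathsf H+\mathsf C\mathsf D^{-1}\mathsf F)\delta,0)$. So \eqref{static} is necessary. If \eqref{static} holds, then $\ker G(0)=\ker\mathsf F\cap\ker\mathsf H$, on which $F$ and $G$ vanish identically. On the complement of this subspace, $G(s)$ is uniformly injective near $0$. This gives (H1).
\end{proof}

Finally, condition (d) of Theorem \ref{t:fin} is a real restriction. Consider the scalar equation
\[
w_{tt}=w_{rr}-w_t-w+b(r)d(t),\qquad y=(\langle w,b\rangle,\langle w_t,b\rangle),
\]
with Neumann conditions and a profile $0\ne b\in L^2(0,1)$. Let $b_j$ be the coefficients of $b$ in the orthonormal cosine basis. Conditions (a) and (c) are clear. Condition (b) holds because $\sum|b_j|^2/(s^2+s+1+j^2\pi^2)$ is positive for real $s\ge0$ and nonreal elsewhere in $\re s\ge0$. On the line $s=\beta+i\nu$,
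\[
\|sR(s)F\|^2\asymp(1+\nu^2)\sum_j\frac{|b_j|^2}{1+(|\nu|-j\pi)^2}.
\]
Hence a UIO exists if and only if $b_j=O(1/j)$, although both of Hautus' conditions hold for every profile.

\section{Conclusion}
For well-posed systems on Hilbert spaces, a UIO with a given lag exists exactly when a uniform minimum phase condition and a matching condition hold. With $m<\infty$ unknown inputs, the Hautus inequality alone decides existence, and it determines the minimal lag up to the optimal factor $m+1$. Nonlinear or time-varying estimators improve neither the lag nor the attenuation level. Convergence is proved in the weighted $L^2$ sense of \eqref{conv}, and pointwise convergence in time is not claimed. The general observer comes from a lifting theorem and need not be a copy of the plant. Its numerical approximation is not treated here.

\begin{thebibliography}{99}
\bibitem{arveson} W. Arveson, Interpolation problems in nest algebras, J. Funct. Anal. 20 (1975).
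\bibitem{baniamerian} A. Baniamerian, N. Meskin, K. Khorasani, Invariant subspaces of Riesz spectral systems with application to fault detection and isolation, arXiv:1608.03304.
\bibitem{briancon} J. Brian\c con, H. Skoda, Sur la cl\^oture int\'egrale d'un id\'eal de germes de fonctions holomorphes en un point de $\C^n$, C. R. Acad. Sci. Paris S\'er. A 278 (1974).
\bibitem{burq} N. Burq, M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004).
\bibitem{chen} Q. Chen, A. Mironchenko, F. Wirth, From detectability of abstract linear systems to exponential output-to-state stability and back, arXiv:2609.35735.
\bibitem{cristofaro} A. Cristofaro, F. Ferrante, Unknown input observer design for a class of semilinear hyperbolic systems with dynamic boundary conditions, arXiv:2211.16859.
\bibitem{curtain} R. F. Curtain, Invariance concepts in infinite dimensions, SIAM J. Control Optim. 24 (1986).
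\bibitem{darouach} M. Darouach, Strong functional observability and strong functional detectability: applications to functional observer design for systems with unknown inputs, arXiv:2611.27296.
\bibitem{demailly} J.-P. Demailly, Complex Analytic and Differential Geometry, online book, 2012.
\bibitem{demetriou} M. A. Demetriou, I. G. Rosen, Unknown input observers for a class of distributed parameter systems, Proc. 44th IEEE Conf. Decision and Control, 2005.
\bibitem{diloreto} M. Di Loreto, D. \'Eb\'erard, On the existence of strong functional observer, arXiv:2502.03917.
\bibitem{garnett} J. B. Garnett, Bounded Analytic Functions, Springer, 2007.
\bibitem{gj} N. Ghaderi, B. Jacob, Unknown input observer design for a class of coupled wave PDE systems, Int. J. Control (2026), doi:10.1080/00207179.2025.2612055.
\bibitem{hautus} M. L. J. Hautus, Strong detectability and observers, Linear Algebra Appl. 50 (1983).
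\bibitem{kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.
\bibitem{mirkin} L. Mirkin, On the $H^\infty$ fixed-lag smoothing: how to exploit the information preview, Automatica 39 (2003).
\bibitem{rao} K. V. R. Rao, On a generalized corona problem, J. Analyse Math. 18 (1967).
\bibitem{salamon} D. Salamon, Realization theory in Hilbert space, Math. Systems Theory 21 (1989).
\bibitem{skoda} H. Skoda, Morphismes surjectifs de fibr\'es vectoriels semi-positifs, Ann. Sci. \'Ecole Norm. Sup. (4) 11 (1978).
\bibitem{staffans} O. Staffans, Well-Posed Linear Systems, Cambridge University Press, 2005.
\bibitem{sundaram} S. Sundaram, C. N. Hadjicostis, Delayed observers for linear systems with unknown inputs, IEEE Trans. Automat. Control 52 (2007).
\bibitem{nagy} B. Sz.-Nagy, C. Foias, H. Bercovici, L. K\'erchy, Harmonic Analysis of Operators on Hilbert Space, 2nd ed., Springer, 2010.
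\bibitem{treil} S. Treil, Lower bounds in the matrix corona theorem and the codimension one conjecture, Geom. Funct. Anal. 14 (2004).
\bibitem{treilwick} S. Treil, B. D. Wick, The matrix-valued $H^p$ corona problem in the disk and polydisk, J. Funct. Anal. 226 (2005).
\bibitem{weiss} G. Weiss, R. Rebarber, Optimizability and estimatability for infinite-dimensional linear systems, SIAM J. Control Optim. 39 (2000).
\bibitem{zhou} H.-C. Zhou, B.-Z. Guo, Unknown input observer design and output feedback stabilization for multi-dimensional wave equation with boundary control matched uncertainty, J. Differential Equations 263 (2017).
\end{thebibliography}
\end{document}
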